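\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{A Sharp Geometric Condition for Small-Time Global Controllability
and Sampled-Data Stabilization of the Two Dimensional Viscous Burgers'
Equation by Neumann Boundary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The forced scalar viscous Burgers' equation is studied on a smooth bounded
planar domain, with bounded force and bounded initial data of arbitrary size.
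The solution vanishes on a wall made of finitely many boundary arcs, possibly
none, and a Neumann control acts on the rest of the boundary. We prove that
approximate controllability in $L^2$, and global exact controllability to
bounded trajectories in every positive time, each hold if and only if the wall
is parallel to the direction of convection. Under this condition, a cubic
boundary feedback law with an explicit moving set point brings all initial
states at once within any given distance of any given target, in any given
time. Its gain and the amplitude of its set point are bounded uniformly for
small viscosity. Under the same condition and for fixed viscosity, every bounded
steady state is globally stabilized in any prescribed time by a sampled-data
feedback. For a general wall we determine, up to a null set, the part of the
domain in which the state can be steered.
\end{abstract}

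\noindent Keywords: 2D viscous Burgers' equation, boundary feedback control,
nonconstant steady state, small-time global controllability, stabilization,
shear dispersion\\
AMS subject classification: 35K58, 35Q93, 93B05, 93B52, 93D15

\section{Introduction}
Let $\Omega\subset\R^2$ be a bounded connected open set with $C^\infty$ boundary
and outward normal $n$. The subject of this article is the control problem
\begin{align}
&u_t-\nu\Delta u+u(\nabla u\cdot\one)=f
 \qquad\text{in }\Omega\times(0,\infty),\label{eq}\\
&\frac{\partial u}{\partial n}=v\quad\text{on }\Gamma_N\times(0,\infty),\qquad
 u=0\quad\text{on }\Gamma_D\times(0,\infty),\label{bc}\\
&u(0)=u_0\qquad\text{in }\Omega.\label{ic}
\end{align}
Here $\nu>0$, $\one=(1,1)$, the functions $f$ and $u_0$ are bounded, and $v$ is
the control. The wall $\Gamma_D$ is a finite, possibly empty, union of closed
arcs of positive length, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$ is
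nonempty.

Following one dimensional work of Krsti\'c \cite{Kr} and of Balogh and Krsti\'c
\cite{BK}, Kundu and Pani \cite{KP} proved that for $f=0$ the law
\begin{equation}\label{law}
v=\frac{\partial r}{\partial n}-\frac1\nu\Big(\kappa(u-r)+\gamma(u-r)^3\Big),
\end{equation}
with a constant set point $r$ and suitable $\kappa,\gamma>0$, stabilizes that
constant globally. Their decay rate is at most a multiple of $\nu$. They also
considered control on a part of the boundary, and they raised the problem of
nonconstant steady states, which they later treated under a smallness
condition \cite{KP2}. Local stabilization by Riccati feedback is found in
\cite{TBR}. For global exponential stabilization by interior controls, see
\cite{Sh,DS}. These results leave a basic question open: to which states can
boundary action bring \emph{all} solutions, how quickly, and from which parts
of the boundary?

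In one dimension the answers are largely negative. Approximate controllability
by localized controls fails however much time is allowed \cite{FI,Sh}. Global
null controllability fails in small time even if both endpoints are controlled
\cite{GI}. The small-time global results of \cite{Ch,Ma,CX} use an additional
control which acts in the whole interval and imitates a pressure. For the
Navier--Stokes system, small-time global controllability from any open part of
the boundary is obtained in the recent preprint \cite{LLWZ}. That proof starts
from potential flows, which rely on the pressure and are not available for
\eqref{eq}.

The closest earlier work is due to Imanuvilov and Puel \cite{IP}. They proved
small-time global \emph{null} controllability for the two dimensional Burgers'
equation when $\Gamma_D$ is empty or lies on a single line parallel to $\one$.
They also showed by an example that $\Gamma_D$ cannot be arbitrary. We are not
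aware of an earlier result on approximate controllability to arbitrary targets,
or on small-time global controllability to arbitrary trajectories, even for
$\Gamma_D=\emptyset$. We show that both properties are governed by the
\emph{tangency condition}
\begin{equation}\label{tan}
n\cdot\one=0\quad\text{on }\Gamma_D .
\end{equation}

The results of this article are the following.
\begin{itemize}
\item Under \eqref{tan}, given $T,\varepsilon>0$ and $u_1\in L^2(\Omega)$, the
law \eqref{law} with an explicit moving set point and a large gain $\kappa$
yields $\norm{u(T)-u_1}_{L^2}\le\varepsilon$ for every bounded $u_0$. The law
measures boundary values only and uses no information on $f$ except a bound.
The gain and the amplitude of $r$ stay bounded as $\nu\to0$
(Theorem \ref{steer}).
\item Under \eqref{tan}, every bounded trajectory is reached exactly, from every
bounded $u_0$, in any time $T>0$. Every bounded steady state, of any size, is
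globally stabilized in time $T$ by a feedback which samples the full state at
discrete times (Theorems \ref{exact} and \ref{stab}).
\item Condition \eqref{tan} is necessary for each of these properties
(Theorem \ref{main}). For a general wall, the state can be steered, up to a
null set, precisely on the chords parallel to $\one$ that have both ends in
$\Gamma_N$ (Theorems \ref{region} and \ref{obst}).
\end{itemize}

The mechanism needs at least two space dimensions. As in \cite{IP}, we use the
fact that \eqref{eq} reduces to the heat equation for functions of $x_2-x_1$.
We choose a large shear of this kind which oscillates rapidly, and which
therefore dies out by itself in a very short time. While it is strong, it
sweeps the initial state out of $\Omega$. While it decays, it acts on a
perturbation like a large diffusion along $\one$; this is Taylor's shear
dispersion \cite{Ta}. Diffusion \emph{amplifies} real exponentials, provided
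that the boundary values follow, and real exponentials span a dense subspace.
Hence a negligible perturbation can be grown into an approximation of any
target.

We write $\norm{\cdot}$ and $(\cdot,\cdot)$ for the norm and inner product of
$L^2$, $\norm{\cdot}_\infty$ for the essential supremum, and
$H^1_D=\{\varphi\in H^1(\Omega):\varphi=0\text{ on }\Gamma_D\}$. The number
$F$ is an upper bound for $\norm{f}_\infty$.

Section 2 formulates the problem and introduces a weighted Lyapunov functional.
Section 3 constructs the set point and proves the steering theorems. Exact
controllability and stabilization follow in Section 4. Section 5 proves that
\eqref{tan} is necessary and gives examples. Section 6 contains concluding
remarks.

\section{Preliminaries and problem formulation}
Put $x=(x_1+x_2)/\sqrt2+\text{const}$ and $y=(x_2-x_1)/\sqrt2$, where the
constant is such that $1\le x\le L$ on $\overline\Omega$ for some $L$. Multiply
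$u,f,v,r$ by $\sqrt2$. The law \eqref{law} keeps its form, with $\gamma$ halved,
and \eqref{eq} becomes
\begin{equation}\label{burg}
\N u:=u_t-\nu\Delta u+uu_x=f.
\end{equation}
We work with \eqref{burg} from now on. If $n^x$ is the $x$-component of $n$,
condition \eqref{tan} reads $n^x=0$ on $\Gamma_D$. It means that $\Gamma_D$ is a
finite union of horizontal segments. The \emph{reflection} which replaces $x$ by
$L+1-x$ and $(u,f,v,r)$ by $(-u,-f,-v,-r)$ preserves \eqref{burg} and
\eqref{law}. It turns upper bounds into lower bounds.

A \emph{trajectory} on $[0,T]$ with control $v\in L^1(\Gamma_N\times(0,T))$ is a
function
\[
u\in L^\infty(\Omega\times(0,T))\cap C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_D)
\]
such that, for all $\varphi\in H^1_D\cap L^\infty(\Omega)$,
\begin{equation}\label{weak}
\frac{d}{dt}(u,\varphi)+\nu(\nabla u,\nabla\varphi)+(uu_x,\varphi)
=(f,\varphi)+\nu\int_{\Gamma_N}v\varphi\,d\Gamma .
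\end{equation}
Thus trajectories are bounded by definition. A \emph{steady state} is a
trajectory for which $u,v,f$ do not depend on time. Test functions depending on
$u$ are justified as usual by Steklov averaging.

A trajectory is determined by $u_0$ and $v$. Indeed, let $w$ be the difference
of two such trajectories and $\bar u$ their mean. Then
\begin{equation}\label{uniq}
\frac12\frac d{dt}\norm w^2+\nu\norm{\nabla w}^2
\le(\bar uw,w_x)-\int_{\Gamma_N}\bar u\,n^xw^2\,d\Gamma
\le\nu\norm{\nabla w}^2+C\norm w^2,
\end{equation}
by the trace inequality
$\norm w^2_{L^2(\partial\Omega)}\le C\norm w\norm w_{H^1}$. Hence $w=0$.

A \emph{chord} is a connected component of the intersection of $\Omega$ with a
horizontal line. It is \emph{regular} if $n^x\ne0$ at both its ends and neither
end is an endpoint of an arc of $\Gamma_D$. By the implicit function theorem, a
regular chord lies in a \emph{tube}
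\[
\{(x,y):\ y\in I,\ x_-(y)\le x\le x_+(y)\}
\]
of closures of regular chords, where $I$ is an open interval and $x_\pm$ are
smooth. A tube is relatively open in $\overline\Omega$. Let $\Omega_c$ be the
union of the regular chords with both ends in $\Gamma_N$, and let $\Omega_b$ be
the union of the other regular chords. These sets are open and disjoint. By
Sard's theorem for $y|_{\partial\Omega}$, all chords at almost every height are
regular. Therefore $\Omega_c\cup\Omega_b$ has full measure in $\Omega$, and
\begin{equation}\label{equiv}
\eqref{tan}\text{ holds if and only if }\Omega_b=\emptyset .
\end{equation}

\begin{lemma}\label{comp}
Let $u$ be a trajectory on $[t',t'']$. Let
$B:\overline\Omega\times[t',t'']\to[0,+\infty]$ be continuous, and suppose that
$B$ is smooth and $\N B\ge f$ wherever $B$ is finite. Assume that
$u(t')\le B(t')$, and that $v\le\partial_nB$ almost everywhere on the part of
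$\Gamma_N\times(t',t'')$ where $u>B$. Then $u\le B$.
\end{lemma}
\begin{proof}
Let $M=\norm u_\infty$. Compose $B$ with a smooth nondecreasing function which is
the identity on $[0,M+1]$ and constant on $[M+2,+\infty]$. This makes $B$ smooth
on the closed cylinder and does not change it near $\{B\le M\}$. The function
$w=(u-B)_+$ is unchanged and belongs to $L^2(t',t'';H^1_D)$. Testing with $w$
gives
\[
\frac12\frac d{dt}\norm w^2+\nu\norm{\nabla w}^2\le-(uw_x+B_xw,w)
\le\nu\norm{\nabla w}^2+C\norm w^2 .
\]
Since $w(t')=0$, Gr\"onwall's inequality gives $w=0$.
\end{proof}

A \emph{set point} is a function $r$ on $\overline\Omega\times[0,T]$ which is
smooth up to the boundary on each time interval of a finite partition of
$[0,T]$. Jumps in time are allowed. In \eqref{law}, $\gamma>0$ is arbitrary and
we always assume that
\begin{equation}\label{gain}
\kappa\ge\norm r_\infty+\nu\norm{\nabla r}_\infty+\nu+\frac1{18\gamma}.
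\end{equation}
The next bound does not depend on $u_0$. It uses the barrier $x/t$, as in the one
dimensional argument of Coron \cite{Co}.

\begin{lemma}\label{closed}
For every $u_0\in L^\infty(\Omega)$ there is a unique trajectory with $u(0)=u_0$
whose control satisfies \eqref{law}. For $0<t\le T$,
\begin{equation}\label{univ}
\norm{u(t)}_\infty\le\norm r_{L^\infty(\Omega\times(0,t))}
+L\Big(\frac1t+1+\sqrt F\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $M=\max\{\norm{u_0}_\infty,\norm r_\infty+1\}$. Truncate $u$ at the levels
$\pm(M+FT)$ in the coefficient of $u_x$ and in \eqref{law}. These
nonlinearities are then bounded and Lipschitz. Freezing them gives a linear
problem with a uniform energy bound, so Schauder's theorem in
$L^2(0,T;H^{3/4}(\Omega))$ provides a solution. By \eqref{gain}, the truncated
control is nonpositive where $u\ge M$ and nonnegative where $u\le-M$. Testing
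with $(\pm u-M-Ft)_+$ gives $|u|\le M+Ft$, so the truncation is inactive. As the
right side of \eqref{law} decreases in $u$, inequality \eqref{uniq} also holds
for two closed loop solutions. This proves uniqueness.

It suffices to prove \eqref{univ} with $\norm r_\infty$, since $T$ may be
decreased. Take $B=\norm r_\infty+xb(t)$ with $b=t^{-1}+1+\sqrt F$. Then
$\N B\ge x(b'+b^2)\ge F$. Where $u>B$ on $\Gamma_N$ we have $u-r\ge b\ge1$, and so
\[
\nu v\le\nu|\nabla r|-\kappa b\le-\nu b\le\nu\partial_nB .
\]
Lemma \ref{comp} and the reflection complete the proof.
\end{proof}

We now insert a weight in the Lyapunov functional of \cite{KP}.

\begin{lemma}\label{lyap}
Let $u$ be the closed loop solution and $w=u-r$. Consider a time interval on
which $r$ is smooth, and let $\rho(x,y,t)\ge0$ be smooth. Assume that $r=0$ on
$\Gamma_D$, or that $\rho=0$ near $\Gamma_D$. Then
\begin{align}
\frac d{dt}\int_\Omega\rho w^2\le{}&\int_\Omega
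\Big(\rho_t+\nu\Delta\rho+\frac{r+2u}3\rho_x-r_x\rho\Big)w^2
+2\int_\Omega\rho w(f-\N r)\notag\\
&+\int_{\Gamma_N}\big(\nu|\nabla\rho|-\kappa\rho\big)w^2\,d\Gamma .\label{ly}
\end{align}
\end{lemma}
\begin{proof}
We have $w_t-\nu\Delta w+r_xw+rw_x+ww_x=f-\N r$, with
$\nu\partial_nw=-\kappa w-\gamma w^3$ on $\Gamma_N$. Test with $2\rho w$ and
discard the term $2\nu\int\rho|\nabla w|^2$. Integrate by parts in
$\nu\nabla\rho\cdot\nabla(w^2)$, $\rho r(w^2)_x$ and $\frac23\rho(w^3)_x$. Since
$r+\frac23w=\frac13(r+2u)$, this gives the integrals over $\Omega$ in \eqref{ly}.
There is no contribution from $\Gamma_D$, and the contribution from $\Gamma_N$ is
\[
-\int_{\Gamma_N}\Big(\nu\partial_n\rho
+\rho\big(2\kappa+2\gamma w^2+rn^x+\tfrac23wn^x\big)\Big)w^2\,d\Gamma .
\]
Now use $2\gamma w^2-\frac23|w|\ge-\frac1{18\gamma}$ and \eqref{gain}.
\end{proof}

\section{Steering results}
Fix $T,F,\gamma,\nu_0>0$ and a finite set $E\subset\R$, and let
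$0<\nu\le\nu_0$. Under \eqref{tan}, $E$ will be the set of heights of the
segments of $\Gamma_D$. The lemmas of this section do not use \eqref{tan}.

Polynomials in $e^x$ without constant term are dense in $C[1,L]$. Hence the
functions
\begin{equation}\label{target}
p(x,y)=\sum_{j=1}^Jg_j(y)e^{jx},\qquad g_j\in C_c^\infty(\R\setminus E),
\end{equation}
are dense in $L^2(\Omega)$. We fix such a $p$, then an amplitude $A\ge1$, and
finally a large rate $\lambda$. In this section the constants $C$, the terms
$o(1)$ as $\lambda\to\infty$, and the meaning of ``$\lambda$ large'' may depend
on $\Omega,E,T,F,\gamma,\nu_0,p,A$. They are uniform in $\nu,\kappa,f$ and
$u_0$, and $C$ is independent of $\lambda$. Put
\begin{equation}\label{par}
k=\sqrt{\lambda/\nu},\quad S=3\log\lambda,\quad t_0=T-\frac{2S}\lambda,\quad
t_1=T-\frac S\lambda,\quad s=\lambda(t-t_1).
\end{equation}
The times $t_0,t_1,T$ correspond to $s=-S,0,S$. We take $\lambda$ so large that
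$t_0\ge T/2$, and note that
\[
k^{-1}\le C\lambda^{-1/2},\qquad \nu k\le C\lambda^{1/2},\qquad S/k=o(1).
\]

\subsection{Construction of the set point}
The basic shear is $A\lambda e^{-s}\sin ky$. We correct its phase so that it
vanishes at every height in $E$. For $e\in E$, fix $\chi_e\in C_c^\infty(\R)$
equal to $1$ near $e$, with disjoint supports. Choose $\theta_e\in[0,\pi)$ with
$ke+\theta_e\in\pi\mathbb Z$, and put $\theta=\sum_{e\in E}\theta_e\chi_e$. Each
derivative of $\theta$ is bounded independently of $k$. Define
\begin{gather*}
Y=ky+\theta(y),\qquad \D=\frac{2i}k\partial_y+\frac1{k^2}\partial_y^2,\qquad
P=\Big(1+s\D+\frac{s^2}2\D^2\Big)\exp(i\theta),\\
\sigma(y,t)=\operatorname{Im}\big(e^{iky}P\big),\qquad
V(y,t)=A\lambda e^{-s}\sigma .
\end{gather*}
If $E=\emptyset$, then $\sigma=\sin ky$.

\begin{lemma}\label{shear}
For $\lambda$ large and $t_0\le t\le T$, we have $V=0$ for $y\in E$, and
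\begin{gather}
|\sigma-\sin Y|\le C|s|\lambda^{-1/2},\qquad
|\N V|\le C\lambda^{1/2}s^2e^{-s},\label{resV}\\
|\sigma|\le2,\qquad
\lambda\big(\tfrac56-\sigma^2\big)\le\nu\sigma_y^2\le2\lambda,\qquad
|\sigma_t|+\nu|\sigma_{yy}|\le2\lambda .\label{sig}
\end{gather}
\end{lemma}
\begin{proof}
Near a point of $E$ the function $\theta$ is constant, so $\sigma=\sin Y$ there,
and $\sin Y=0$ on $E$. For $|s|\le S$ we have
\[
|P-e^{i\theta}|\le C|s|/k,\qquad |P_s|\le C/k,\qquad |P_y|+|P_{yy}|\le C .
\]
This gives the first bound in \eqref{resV}. It also gives
$\sigma_y=k(\cos Y+o(1))$, $\sigma_{yy}=-k^2(\sin Y+o(1))$ and
$\sigma_t=\lambda\,o(1)$. Since $\nu k^2=\lambda$, \eqref{sig} follows. Finally
$V_x=0$, so that
\[
\N V=\lambda(\partial_s-k^{-2}\partial_y^2)V
=A\lambda^2e^{-s}\operatorname{Im}\big(e^{iky}(P_s-\D P)\big).
\]
Here $P_s-\D P=-\frac12s^2\D^3e^{i\theta}$ has modulus at most
$Cs^2k^{-3}\le Cs^2\lambda^{-3/2}$.
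\end{proof}

The next lemma describes the amplification of an exponential by the decaying
shear.

\begin{lemma}\label{amp}
For $\mu>0$, let $a=a_\mu(s,Y)$ be the solution, $2\pi$-periodic in $Y$, of
\begin{equation}\label{cell}
a_s-a_{YY}+\mu e^{-s}(\sin Y)\,a=0\quad(s>0),\qquad a(0,Y)=1 .
\end{equation}
Then $a,a_Y,a_{YY}$ are bounded on $[0,\infty)\times\R$. As $s\to\infty$,
$a(s,\cdot)$ converges uniformly to a constant $m(\mu)\ge1+\mu^2/8$.
\end{lemma}
\begin{proof}
The maximum principle gives $|a|\le e^\mu$. The functions $a_Y$, and then
$a_{YY}$, solve the same equation with zero data and a source bounded by a
multiple of $e^{-s}$. Hence they are bounded too. Write
$a=\sum_{l\in\mathbb Z}c_l(s)e^{il(Y+\pi/2)}$. Since $-\sin Y=\cos(Y+\pi/2)$,
\[
c_l(s)=\delta_{l0}+\frac\mu2\int_0^se^{-l^2(s-s')}e^{-s'}
\big(c_{l-1}+c_{l+1}\big)(s')\,ds' .
\]
Picard iteration in $\ell^1(\mathbb Z)$ shows that $c_l=c_{-l}\ge0$. In
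particular $c_0$ is nondecreasing and $c_0\ge1$. Also
$\sum_lc_l=a(s,-\pi/2)\le e^\mu$. Inserting these bounds in the integral equation,
we get
\[
\sum_{l\ne0}c_l(s)\le\mu e^\mu se^{-s},\qquad c_1(s)\ge\frac\mu2se^{-s}.
\]
Thus $a$ converges uniformly to $m(\mu)=\lim_{s\to\infty}c_0(s)$, and
\[
m(\mu)=1+\mu\int_0^\infty e^{-s}c_1\,ds
\ge1+\frac{\mu^2}2\int_0^\infty se^{-2s}\,ds=1+\frac{\mu^2}8 .\qedhere
\]
\end{proof}

We can now define the set point:
\begin{equation}\label{setp}
r=\begin{cases}0,&0\le t<t_0,\\ V,&t_0\le t<t_1,\\ V+z,&t_1\le t\le T,\end{cases}
\qquad\qquad
z=\sum_{j=1}^Jg_j(y)\,e^{jx}\,\frac{a_{jA}(s,Y)}{m(jA)} .
\end{equation}
Since $e^S=\lambda^3$, it satisfies
\begin{equation}\label{size}
|r|\le C\lambda^4,\qquad \nu|\nabla r|\le C\lambda^{9/2},\qquad
r=0\ \text{ for }y\in E .
\end{equation}
For the rest of this section $\kappa\ge\lambda^5$. Then \eqref{gain} holds for
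$\lambda$ large.

\begin{lemma}\label{resid}
For $\lambda$ large and $t_1\le t\le T$, we have $|r_x|\le C$ and
$|\N r|\le C\lambda^{1/2}$. Moreover,
\begin{equation}\label{ends}
\norm{z(t_1)}\le\frac8{A^2}\sum_{j=1}^J\norm{g_je^{jx}},\qquad
\norm{r(T)-p}=o(1).
\end{equation}
\end{lemma}
\begin{proof}
The functions $z$, $r_x=z_x$ and $z_{xx}$ are bounded, and
\[
\N r=\N V+zz_x-\nu z_{xx}+\big(z_t-\nu z_{yy}+Vz_x\big).
\]
By \eqref{resV}, only the last bracket needs attention. Consider one term
$Z=g(y)e^{jx}a(s,Y)$ of $z$, with $a=a_{jA}$. We have
\begin{align*}
Z_t&=\lambda ge^{jx}a_s,\\
\nu Z_{yy}&=\nu e^{jx}\big(g(k+\theta')^2a_{YY}
+(2g'(k+\theta')+g\theta'')a_Y+g''a\big)
=\lambda ge^{jx}a_{YY}+O(\lambda^{1/2}),\\
VZ_x&=\lambda ge^{jx}\,jAe^{-s}(\sin Y)\,a+O(\lambda^{1/2}se^{-s}).
\end{align*}
The terms of order $\lambda$ cancel by \eqref{cell}, which proves the bound on
$\N r$. The first part of \eqref{ends} follows from $a_{jA}(0,Y)=1$ and
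$m(jA)\ge A^2/8$. The second follows from $|V(T)|\le2A\lambda^{-2}$ and the
uniform convergence in Lemma \ref{amp}.
\end{proof}

\subsection{Estimates for the closed loop system}
Let $u$ be the closed loop solution with set point \eqref{setp} and any
$u_0\in L^\infty(\Omega)$. Since $r=0$ before $t_0\ge T/2$, Lemma \ref{closed} gives
\begin{equation}\label{start}
\norm{u(t_0)}_\infty\le C,\qquad |u|\le C\lambda^4\quad\text{for }t_0\le t\le T .
\end{equation}
At time $t_0$ the error $u-V$ is as large as $V$, so the equation cannot be
linearized about the shear. Instead we use a barrier of Keller--Osserman type to
bound the part of $u$ whose sign is opposite to that of $V$.

\begin{lemma}\label{ko}
For $\lambda$ large, $-u\sigma^3\le21L\lambda|\sigma|$ in $\Omega\times(t_0,t_1)$.
\end{lemma}
\begin{proof}
Where $\sigma<0$, put $b=21\lambda\sigma^{-2}$ and $B=xb$. Elsewhere put
$B=+\infty$. By \eqref{sig}, $b\ge21\lambda/4$. Hence $b\ge1$ and
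$B(t_0)\ge u(t_0)$ for $\lambda$ large. Again by \eqref{sig},
\[
\N B=x(b_t-\nu b_{yy}+b^2)
=\frac{21\lambda x}{\sigma^4}
\Big(21\lambda-2\sigma(\sigma_t-\nu\sigma_{yy})-6\nu\sigma_y^2\Big)
\ge\frac{21\lambda^2}{16}\ge F,
\]
and
\[
\nu|\nabla B|\le\nu_0b+2Lb\frac{\sqrt{2\nu_0\lambda}}{|\sigma|}
\le Cb^{3/2}\le\gamma b^3+C .
\]
At a point of $\Gamma_N$ where $u>B$ we have $V<0$, and thus $u-V\ge b\ge1$.
Therefore
\[
\nu v\le C\lambda^{9/2}-\lambda^5-\gamma b^3\le-\nu|\nabla B|
\]
for $\lambda$ large. Lemma \ref{comp} gives $u\le21L\lambda\sigma^{-2}$ where
$\sigma<0$. The reflection replaces $\sigma$ by $-\sigma$, which also satisfies
\eqref{sig}. It gives $u\ge-21L\lambda\sigma^{-2}$ where $\sigma>0$. These two
bounds prove the lemma.
\end{proof}

The following weight takes advantage of diffusion near the zeros of $\sigma$ and
of transport away from them. For linear equations, the fast decay caused by a
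large drift is studied in \cite{BHN}.

\begin{lemma}\label{weight}
Let $\psi=-3\sigma^2-x\sigma^3$ and $\rho_0=e^\psi$. There is $A_0$, depending
only on $L$ and $\nu_0$, such that for $A\ge A_0$ and $\lambda$ large,
\begin{equation}\label{wt}
\partial_t\rho_0+\nu\Delta\rho_0+\frac{V+2u}3\,\partial_x\rho_0\le-4\lambda\rho_0
\qquad\text{in }\Omega\times(t_0,t_1).
\end{equation}
Moreover, $C^{-1}\le\rho_0\le C$ and $\nu|\nabla\rho_0|\le C\lambda^{1/2}\rho_0$.
\end{lemma}
\begin{proof}
The last assertions follow from \eqref{sig}. The left side of \eqref{wt} equals
$Q\rho_0$, where
\[
Q=\psi_t+\nu\psi_{yy}+\nu|\nabla\psi|^2-\tfrac13V\sigma^3-\tfrac23u\sigma^3 .
\]
We compute
\begin{align*}
\psi_t+\nu\psi_{yy}&=-6\nu\sigma_y^2-6x\sigma\,\nu\sigma_y^2
-(6\sigma+3x\sigma^2)(\sigma_t+\nu\sigma_{yy}),\\
\nu|\nabla\psi|^2&=\nu\sigma^6+(6\sigma+3x\sigma^2)^2\,\nu\sigma_y^2 .
\end{align*}
By \eqref{sig}, $-6\nu\sigma_y^2\le-5\lambda+6\lambda\sigma^2$, and each of the
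other terms on these two lines is bounded by a multiple of $\lambda|\sigma|$.
Since $s\le0$, we have $V\sigma^3\ge A\lambda\sigma^4$. Together with
Lemma \ref{ko}, this yields
\[
Q\le\lambda\Big(-5+C_1|\sigma|-\frac A3\sigma^4\Big),
\]
where $C_1\ge1$ depends only on $L$ and $\nu_0$. As
$C_1|\sigma|\le1+C_1^4\sigma^4$, we may take $A_0=3C_1^4$.
\end{proof}

We now prove the main theorem of this section.

\begin{theorem}\label{steer}
Assume \eqref{tan}. Let $T,\varepsilon,F,\gamma,\nu_0>0$ and $u_1\in L^2(\Omega)$.
There is $\kappa_0>0$ with the following property. For each $\nu\in(0,\nu_0]$
there is a set point $r$, with $r=0$ on $\Gamma_D$ and
$|r|+\nu|\nabla r|\le\kappa_0$, such that the closed loop solution for the law
\eqref{law} satisfies
\[
\norm{u(T)-u_1}\le\varepsilon
\]
for every $\kappa\ge\kappa_0$, every $f$ with $\norm f_\infty\le F$, and every
$u_0\in L^\infty(\Omega)$.
\end{theorem}
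\begin{proof}
Let $E$ be the set of heights of the segments of $\Gamma_D$. Choose $p$ of the
form \eqref{target} with $\norm{p-u_1}\le\varepsilon/3$. Then choose $A\ge A_0$ so
large that the first bound in \eqref{ends} is at most $\varepsilon/3$. Let $r$ be
given by \eqref{setp}. It vanishes on $\Gamma_D$, so Lemma \ref{lyap} applies.

On $[t_0,t_1]$, put $\E_1=\int_\Omega\rho_0(u-V)^2$. The boundary integral in
\eqref{ly} is nonpositive for $\lambda$ large, and $r_x=0$. Lemma \ref{weight},
Young's inequality and \eqref{resV} give
\begin{equation}\label{E1}
\E_1'\le-3\lambda\E_1+\frac C\lambda\norm{(f-\N V)(t)}^2
\le-3\lambda\E_1+C\big(1+s^4e^{-2s}\big).
\end{equation}
By \eqref{size} and \eqref{start}, $\E_1(t_0)\le C\lambda^8$. Since
$e^{-3S}=\lambda^{-9}$,
\begin{equation}\label{flush}
\E_1(t_1)\le C\lambda^{-9}\lambda^8
+\frac C\lambda\int_{-S}^0e^{3s}\big(1+s^4e^{-2s}\big)\,ds\le\frac C\lambda .
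\end{equation}

On $[t_1,T]$, put $\E_2=\norm{u-V-z}^2$. By \eqref{flush} and the choice of $A$,
we have $\E_2(t_1)\le(\varepsilon/3)^2+o(1)$. Lemma \ref{lyap} with $\rho=1$ and
Lemma \ref{resid} give
\begin{equation}\label{E2}
\E_2'\le C\lambda^{1/2}(\E_2+1).
\end{equation}
The interval has length $S/\lambda$, so
\[
\E_2(T)+1\le e^{CS\lambda^{-1/2}}\big(\E_2(t_1)+1\big)
\le(\varepsilon/3)^2+1+o(1).
\]
With \eqref{ends} we obtain $\norm{u(T)-u_1}\le2\varepsilon/3+o(1)$, uniformly in
$\nu,\kappa,f,u_0$. Fix $\lambda$ large and put $\kappa_0=\lambda^5$. The bound on
$r$ follows from \eqref{size}.
\end{proof}

\begin{remark}
For $\Gamma_D=\emptyset$, Theorem \ref{steer} holds with the same proof in every
dimension $d\ge2$. One takes for $y$ any one coordinate orthogonal to the
direction of convection, and lets the $g_j$ depend on all such coordinates. This
only adds bounded terms to $\N r$ in Lemma \ref{resid}.
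\end{remark}

Without \eqref{tan}, the construction still works on the chords that are
controlled at both ends.

\begin{theorem}\label{region}
Let $\Gamma_D$ be any wall as in Section 1, and let $K\subset\Omega_c$ be compact.
Then the conclusion of Theorem \ref{steer} holds in the form
$\norm{u(T)-u_1}_{L^2(K)}\le\varepsilon$, with $\kappa_0$ depending also on $K$
and with $r$ not required to vanish on $\Gamma_D$.
\end{theorem}
\begin{proof}
Each point of $K$ lies in a tube that does not meet $\Gamma_D$. A cutoff function
of $y$ in this tube, extended by zero, is smooth on $\overline\Omega$. Choose
finitely many such functions $0\le\phi_l\le1$ so that the sets $\{\phi_l=1\}$
cover $K$, and put $\phi=1-\prod_l(1-\phi_l)$. Then $0\le\phi\le1$, $\phi_x=0$,
$\phi=1$ on $K$, and $\phi=0$ near $\Gamma_D$. Constants may now depend on $\phi$.

Repeat the previous proof with $E=\emptyset$ and with the weight
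$\rho=\phi^{40}\rho_*$, where $\rho_*=\rho_0$ on $[t_0,t_1]$ and $\rho_*=1$ on
$[t_1,T]$. Lemma \ref{lyap} applies because $\rho$ vanishes near $\Gamma_D$. Since
$\phi_t=\phi_x=0$, the only new terms in \eqref{ly} come from derivatives of
$\phi$ in $\nu\Delta\rho$ and $\nu|\nabla\rho|$. In $\Omega$ and on $\Gamma_N$
they are bounded by
\[
C\big(\phi^{38}+\lambda^{1/2}\phi^{39}\big)\rho_*w^2\le C\lambda^{3/4}\rho w^2+C .
\]
This inequality is clear where $\phi\ge\lambda^{-1/4}$. Elsewhere it follows from
$w^2\le C\lambda^8$, which is a consequence of \eqref{size} and \eqref{start}. On
$\Gamma_N$, the term $C\lambda^{3/4}\rho w^2$ is absorbed by $-\kappa\rho w^2$.
Hence \eqref{E1} and \eqref{E2} hold for the new functionals $\E_i$, with the
additional term $C\lambda^{3/4}\E_i+C$ on the right. Both intervals have length
$S/\lambda$, and $S\lambda^{-1/4}\to0$. So we again obtain
$\E_1(t_1)\le C/\lambda$ and $\E_2(T)\le(\varepsilon/3)^2+o(1)$. As $\phi=1$ on
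$K$, the result follows.
\end{proof}

\section{Stabilization results}
From now on $\nu$ and $f$ are fixed. To pass from approximate to exact steering
we need a local result. It is of a known type \cite{FI}, and we prove it in the
form needed here by a time iteration; see \cite{Ma2} for an account of this
method. We use the following consequence of the Carleman estimate of Fursikov and
Imanuvilov.

\medskip\noindent
{\bf Observability inequality} (\cite{FI}; see also \cite[Section 1]{FG}).
Let $G$ be a smooth bounded domain, $\omega_0\subset G$ a nonempty open set, and
$b\in L^\infty(G\times(0,\tau))$. There is $C$ such that, for every interval
$I=(t',t'+\ell)\subset(0,\tau)$, every finite energy solution of
\begin{equation}\label{adj}
-\varphi_t-\nu\Delta\varphi-b\varphi_x=0\ \text{ in }G\times I,\qquad
\varphi=0\ \text{ on }\partial G\times I,
\end{equation}
satisfies
$\norm{\varphi(t')}_{L^2(G)}\le e^{C/\ell}\norm\varphi_{L^2(\omega_0\times I)}$.

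\begin{lemma}\label{local}
Let $\hat u$ be a trajectory on $[0,\tau]$ with control $\hat v$. There are
$\delta,C>0$ such that, for every $u_0\in L^\infty(\Omega)$ with
$\norm{u_0-\hat u(0)}\le\delta$, there is a trajectory $u$ with
\[
u(0)=u_0,\qquad u(\tau)=\hat u(\tau),\qquad
\sup_{0\le t\le\tau}\norm{u(t)-\hat u(t)}\le C\norm{u_0-\hat u(0)} .
\]
Its control satisfies $v-\hat v\in L^q(\Gamma_N\times(0,\tau))$ for $1\le q<2$.
\end{lemma}
\begin{proof}
Push a small arc of $\Gamma_N$ outwards to obtain a smooth bounded domain
$G\supset\Omega$ with $\Gamma_D\subset\partial G$. Choose discs
$\omega_0\Subset\omega\Subset G\setminus\overline\Omega$. By reflection across
$\partial\Omega$ and a cutoff, extend $\hat u$ to a bounded function
$b\in L^2(0,\tau;H^1(G))$ vanishing in $\omega$. Let $w_0$ be $u_0-\hat u(0)$
extended by zero, and consider
\begin{equation}\label{ext}
w_t-\nu\Delta w+\big(bw+\tfrac12w^2\big)_x=h1_\omega\ \text{ in }G,\qquad
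w|_{\partial G}=0,\qquad w(0)=w_0 .
\end{equation}
In this proof norms are taken on $G$. For an interval $I=(t',t'+\ell)$, write
$\norm w_{X(I)}=\sup_I\norm w+\norm{\nabla w}_{L^2(G\times I)}$. Ladyzhenskaya's
inequality gives $\norm w_{L^4(G\times I)}\le C\norm w_{X(I)}$, and the quadratic
term drops out of the energy identity. Hence, as for the planar Navier--Stokes
system, \eqref{ext} has a unique finite energy solution for $h\in L^2$, and
\begin{equation}\label{en}
\norm w_{X(I)}\le C\big(\norm{w(t')}+\norm h_{L^2(\omega\times I)}\big).
\end{equation}

A solution of \eqref{adj} satisfies the backward heat equation in
$\omega\times I$. By the interior estimate for that equation, its supremum over
$\omega_0\times(t',t'+\ell/2)$ is at most
$C\ell^{-2}\norm\varphi_{L^1(\omega\times I)}$. Observability on the first half of
$I$ then gives $\norm{\varphi(t')}\le e^{C/\ell}\norm\varphi_{L^1(\omega\times I)}$.
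By the Hahn--Banach theorem, there is a control $h$ on $I$ with
$\norm h_\infty\le e^{C/\ell}\norm{w(t')}$ that steers $w(t')$ to zero for the
equation without the quadratic term. Among these controls take the one of least
$L^2$ norm, and use it in \eqref{ext}. The difference between the nonlinear and
the linear solution has zero initial value and source $-\frac12(w^2)_x$. So
$\norm{w(t'+\ell)}\le C\norm w_{L^4(G\times I)}^2$. With \eqref{en}, and a
larger constant $C_*$,
\[
\norm h_\infty+\norm w_{X(I)}\le e^{C_*/\ell}\norm{w(t')},\qquad
\norm{w(t'+\ell)}\le e^{C_*/\ell}\norm{w(t')}^2 .
\]

Apply this on consecutive intervals $I_j$ of length $\tau/(j(j+1))$, $j\ge1$,
which fill $(0,\tau)$. Let $d_j$ be the norm of $w$ at the start of $I_j$, and
$c=C_*/\tau$. Then $d_{j+1}\le e^{cj(j+1)}d_j^2$. Since
$\sum_{j\ge1}j(j+1)2^{-j}=8$, induction gives
\[
d_j\le\big(e^{8c}d_1\big)^{2^{j-1}} .
\]
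If $d_1\le\delta:=e^{-8c}/2$, it follows that $\sum_je^{cj(j+1)}d_j\le Cd_1$. Thus
$h$ is bounded on $(0,\tau)$, $\norm w_{X(0,\tau)}\le Cd_1$, and $w(\tau)=0$.

It remains to check that $u=\hat u+w|_\Omega$ is a trajectory. The functions
$w_0,b,h$ are bounded, and $(w^2)_x$ is orthogonal to $(\pm w-M)_+$ for every
$M\ge0$. Therefore the truncation proof of the maximum estimate for linear
equations \cite[Chapter III, Section 7]{LSU} applies without change, and $w$ is
bounded. It follows that $w_t-\nu\Delta w\in L^2(G\times(0,\tau))$, and so
$w-e^{\nu t\Delta}w_0\in L^2(0,\tau;H^2(G))$. The Dirichlet heat semigroup
satisfies $\norm{\nabla e^{\nu t\Delta}w_0}_\infty\le Ct^{-1/2}\norm{w_0}_\infty$.
Hence $\partial_nw\in L^q(\Gamma_N\times(0,\tau))$ for $q<2$. Finally $w=0$ on
$\Gamma_D$, and Green's formula gives \eqref{weak} with $v=\hat v+\partial_nw$.
\end{proof}

\begin{theorem}\label{exact}
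Assume \eqref{tan}. Let $T>0$ and let $\hat u$ be any trajectory on $[0,T]$. For
every $u_0\in L^\infty(\Omega)$ there is a trajectory $u$ with $u(0)=u_0$ and
$u(T)=\hat u(T)$.
\end{theorem}
\begin{proof}
Let $\delta$ be given by Lemma \ref{local} for $\hat u$ on $[T/2,T]$. On $[0,T/2]$
use Theorem \ref{steer} with $u_1=\hat u(T/2)$ and $\varepsilon=\delta$. On
$[T/2,T]$ use Lemma \ref{local}.
\end{proof}

Now let $f$ be independent of time, and let $u^\infty$ be a steady state. Fix
$T>0$ and put $\tau=T/2$. Take $\delta$ from Lemma \ref{local} for
$\hat u=u^\infty$ on $[0,\tau]$. Take $r$ and $\kappa=\kappa_0$ from
Theorem \ref{steer} for the time $\tau$, the target $u^\infty$ and the accuracy
$\delta$. On each interval $[j\tau,(j+1)\tau)$, $j\ge0$, define a
\emph{sampled-data feedback} as follows.
\begin{itemize}
\item If $\norm{u(j\tau)-u^\infty}>\delta$, apply \eqref{law} with the set point
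$r(t-j\tau)$.
\item Otherwise, apply the control that Lemma \ref{local} assigns to $u(j\tau)$.
\end{itemize}

\begin{theorem}\label{stab}
Assume \eqref{tan}. There is $C>0$ such that, for every $u_0\in L^\infty(\Omega)$,
this feedback defines a unique trajectory on $[0,\infty)$, and
\[
\norm{u(t)-u^\infty}\le C\norm{u_0-u^\infty}\quad\text{for }0\le t\le T,\qquad
u(t)=u^\infty\quad\text{for }t\ge T .
\]
\end{theorem}
\begin{proof}
Existence and uniqueness on each interval follow from Lemmas \ref{closed} and
\ref{local} and from \eqref{uniq}. If $u(j\tau)=u^\infty$, the estimate in
Lemma \ref{local} shows that $u$ stays equal to $u^\infty$. If
$\norm{u_0-u^\infty}\le\delta$, the theorem therefore follows from that lemma.

Suppose that $\norm{u_0-u^\infty}>\delta$. Apply Lemma \ref{lyap} with $\rho=1$
and Gr\"onwall's inequality on the three intervals where $r$ is smooth. This gives
\[
\norm{u(t)-u^\infty}\le C\big(1+\norm{u_0-u^\infty}\big)
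\le C(1+\delta^{-1})\norm{u_0-u^\infty},\qquad 0\le t\le\tau .
\]
By Theorem \ref{steer}, $\norm{u(\tau)-u^\infty}\le\delta$. So the first case
applies from time $\tau$ on.
\end{proof}

\section{Necessity of the tangency condition and examples}
On a chord that ends at the wall, the state obeys a one-sided bound which no
control can break. For one dimensional obstructions of this kind, see
\cite{FI,Di,FG2,Sh}.

\begin{theorem}\label{obst}
Every point of $\Omega_b$ lies in an open disc $\omega\subset\Omega$ for which
there are a sign $\pm$ and a constant $C$ with the following properties.
\begin{itemize}
\item[(i)] For every $T>0$, every trajectory on $[0,T]$ satisfies
$\pm u\le\norm{u_0}_\infty+C$ in $\omega\times[0,T]$.
\item[(ii)] If $u_0\in H^1(\Omega)\cap L^\infty(\Omega)$ and
$\zeta\in C_c^\infty(\omega)$, there is $C'$, independent of the control and of
$t$, such that $\norm{\zeta\,(\pm(u(t)-u_0))_+}^2\le C't$.
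\end{itemize}
\end{theorem}
\begin{proof}
Let $(x_0,y_0)\in\Omega_b$. By the reflection we may assume that the left end of
its chord lies in $\Gamma_D$, and we take the sign $+$. Choose $x_*$ with
$x_0<x_*<x_+(y_0)$. Then choose $\ell>0$ so small that, for $|y-y_0|\le\ell$, the
tube is defined, $x_-(y)<x_*<x_+(y)$, and $(x_-(y),y)\in\Gamma_D$. The set
\[
\mathcal O=\{|y-y_0|<\ell,\ x_-(y)\le x<x_*\}
\]
is relatively open in $\overline\Omega$ and does not meet $\Gamma_N$. With
$q(y)=\ell^2-(y-y_0)^2$, define on $\mathcal O$
\[
B=\norm{u_0}_\infty+xb(y)+c(x),\qquad b=\frac M{q^2},\qquad c=\frac{2\nu}{x_*-x},
\]
and put $B=+\infty$ elsewhere. Then $B$ is continuous with values in
$[0,+\infty]$. We have $c'>0$, $cc'=\nu c''$ and
$b''=Mq^{-4}(24(y-y_0)^2+4q)\le24\ell^2Mq^{-4}$. Therefore
\[
\N B\ge x(b^2-\nu b'')\ge M(M-24\nu\ell^2)\ell^{-8}\ge F
\]
if $M$ is large in terms of $\nu,\ell,F$. The condition on $\Gamma_N$ in
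Lemma \ref{comp} is void, so $u\le B$. This proves (i) for any open disc
$\omega\Subset\mathcal O\cap\Omega$ containing $(x_0,y_0)$.

For (ii), let $w=(u-u_0)_+$. At the points of $\omega$ where $w>0$ we have
$u_0<u\le\norm{u_0}_\infty+C$. There, $u$ and $w$ are bounded independently of
the control, and $\nabla u=\nabla w+\nabla u_0$. Testing \eqref{weak} with
$\zeta^2w$ thus gives
\[
\frac12\frac d{dt}\norm{\zeta w}^2+\nu\norm{\zeta\nabla w}^2
\le C''\big(1+\norm{\zeta\nabla w}\big),
\]
with $C''$ independent of the control and of $t$. Young's inequality and $w(0)=0$
complete the proof.
\end{proof}

Combining the preceding results, we obtain the main theorem of this article.

\begin{theorem}\label{main}
Let $\Omega$ and $\Gamma_D$ be as in Section 1, let $\nu>0$, and let
$f\in L^\infty(\Omega\times(0,\infty))$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $n\cdot\one=0$ on $\Gamma_D$.
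\item[(b)] For every $T>0$ and every $u_0\in L^\infty(\Omega)$, the final values
$u(T)$ of the trajectories starting from $u_0$ are dense in $L^2(\Omega)$.
\item[(c)] These final values are dense for some $T>0$ and some
$u_0\in L^\infty(\Omega)$.
\item[(d)] For every $T>0$, every trajectory $\hat u$ on $[0,T]$ and every
$u_0\in L^\infty(\Omega)$, some trajectory starting from $u_0$ satisfies
$u(T)=\hat u(T)$.
\end{itemize}
If $f$ is independent of time and $u^\infty$ is any steady state, they are also
equivalent to:
\begin{itemize}
\item[(e)] For every $T>0$, every $u_0\in L^\infty(\Omega)$ can be steered to
$u^\infty$ in time $T$.
\end{itemize}
If (a) holds, (e) is achieved by the feedback of Theorem \ref{stab}. If (a)
fails, there are data arbitrarily close to $u^\infty$ in $H^1\cap L^\infty$ for
which the infimum of the times needed to reach $u^\infty$ is positive.
\end{theorem}
\begin{proof}
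By Theorems \ref{steer}, \ref{exact} and \ref{stab}, (a) implies all the other
statements. Suppose that (a) fails. By \eqref{equiv}, Theorem \ref{obst} applies
on some disc $\omega$, say with the sign $+$. Fix a nonzero
$\zeta\in C_c^\infty(\omega)$ with $\zeta\ge0$. Part (i) of that theorem excludes
(b) and (c).

By Lemma \ref{closed} there is a trajectory $\hat u$ on $[0,1]$ with
$\hat u(0)=0$. If (d) held for $u_0=-1$, part (ii) would give
$\norm{\zeta(\hat u(T)+1)_+}^2\le C'T$ for all $T\le1$. This is impossible, since
the left side tends to $\norm\zeta^2>0$ as $T\to0$.

Finally, take $u_0=u^\infty-\eta\zeta$ with any $\eta>0$. If $u(T)=u^\infty$, part
(ii) gives $T\ge\eta^2\norm{\zeta^2}^2/C'$. This excludes (e) and proves the last
assertion.
\end{proof}

\begin{example}
If the control acts on the whole boundary, as in the main setting of \cite{KP},
condition \eqref{tan} is void. Every bounded steady state is then globally
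stabilizable in any prescribed time. The same holds for a smooth channel whose
two uncontrolled walls are parallel to $\one$ and whose ends are controlled. It
fails if the channel is rotated by an arbitrarily small nonzero angle.
\end{example}

\begin{example}
Sections 2 and 3 and Theorem \ref{obst} apply with the same proofs to a convex
polygon, if vertices are excluded as ends of regular chords. In the original
coordinates, take $\Omega=(0,1)^2$ and $\Gamma_D=\{1\}\times[0,1]$. This is the
geometry of \cite[Example 5.3, Case 1]{KP}. Then $\Omega_c=\{x_2>x_1\}$ and
$\Omega_b=\{x_2<x_1\}$. On compact subsets of the upper triangle, any profile can
be approximated in any time. On compact subsets of the lower triangle, the state
has a lower bound independent of the control.
\end{example}

\section{Concluding remarks}
For bounded data on a smooth planar domain, the tangency condition \eqref{tan}
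decides whether the forced viscous Burgers' equation can be globally controlled
and stabilized from the boundary in arbitrarily short time. The global part of
the task is done by the cubic law of \cite{KP}, once its set point is allowed to
move.

Three limitations should be noted. First, the set point has large amplitude and a
wavelength of order $\sqrt{\nu/\lambda}$, and we have not optimized it or studied
its discretization. Second, uniformity in $\nu$ is proved for approximate
steering only. Third, the last stage of the feedback in Theorem \ref{stab} uses
samples of the full state. We do not know whether a memoryless feedback can
replace it. Insulated walls and the vector Burgers' system are not covered by
our results.

\end{document}
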